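# The optimal convergence exponent for Lipschitz quasi-monotone variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on bounded closed convex subsets of an infinite-dimensional Banach space $E$, with a Lipschitz continuous quasi-monotone operator and a nonempty dual solution set. We prove that the smallest residual which a deterministic or randomized method can guarantee after $n$ operator evaluations is $n^{-1/q(E)+o(1)}$. Here $q(E)\in[2,\infty]$ is the infimum of the power types of the equivalent uniformly convex norms on $E$. A Bregman projection method attains every exponent below $1/q(E)$. Consequently, a polynomial worst-case rate exists if and only if $E$ is superreflexive, and the rate $O(1/\sqrt n)$ is impossible in $L^p[0,1]$ for $p>2$. We also show that this rate cannot be improved by more than a logarithmic factor in any infinite-dimensional space.

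*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C60, 46B20.

*Key words and phrases.* Variational inequalities, quasi-monotone operators, Bregman projection, lower complexity bounds, martingale cotype.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. Given a nonempty closed convex set $C\subset E$ and a mapping $A:E\to E^*$, the variational inequality asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$, and the dual (or Minty) solution set is

$$DVI(C,A)=\{x^*\in C:\langle Ay,y-x^*\rangle\ge0,\ \forall y\in C\}.\tag{1.2}$$

We measure the error of a point $x\in C$ by the residual

$$\operatorname{res}(x)=\inf\{\varepsilon\ge0:\langle Ax,y-x\rangle\ge-\varepsilon\|y-x\|,\ \forall y\in C\}.\tag{1.3}$$

It vanishes exactly on $VI(C,A)$ and equals $\|Ax\|$ at interior points of $C$.

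Most projection methods for (1.1) descend from the extragradient method of Korpelevich [10] and its modification by Tseng [21]. Solodov and Svaiter [16] and Ye and He [25] showed that the condition $DVI(C,A)\ne\emptyset$ can replace monotonicity in methods of this kind. It is now the standard assumption for quasi-monotone problems, see [11, 22]. Under this condition, Dang and Lan [3] obtained the rate $O(1/\sqrt n)$ for extragradient methods with a strongly convex distance generating function, see also [7]. Anagnostides et al. [1] obtained a linear rate whose constants depend on the dimension.

Recently, Wang, Zhang, Chen and Sunthrayuth [22] combined the method of Tseng with Bregman projections and an extrapolation of golden ratio type. For Lipschitz quasi-monotone operators in a reflexive Banach space, they proved that the shortest of the first $n$ projection steps has length $O(1/\sqrt n)$. Their Bregman distance comes from a strongly convex function, which spaces such as $L^p[0,1]$ with $p>2$ do not carry.

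Their work raises two questions. The first is whether any extrapolation can improve the order $1/\sqrt n$. For monotone operators in Hilbert spaces this is possible, since anchoring gives the order $1/n$ up to at most a logarithm [4, 26]. The second is which rate is possible in a general reflexive space, where strong convexity is not available.

We answer both questions at the level of exponents. Let $\mathcal R_n(E)$ be the smallest residual that can be guaranteed with $n$ evaluations of $A$, when $C\subset B_E$, the operator $A$ is quasi-monotone and $1$-Lipschitz, and $DVI(C,A)\ne\emptyset$. Our main result, Theorem 4.2, states that for every infinite-dimensional Banach space

$$\lim_{n\to\infty}\frac{\log\mathcal R_n(E)}{\log n}=-\frac1{q(E)},\tag{1.4}$$

where $q(E)$ is the infimum of the power types of equivalent uniformly convex norms. The upper bound comes from a Bregman projection method. The lower bound applies to all methods, including randomized ones and those which evaluate $A$ outside $C$.

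The lower bound is the main contribution. The closest results known to us concern other problems. Nemirovsky and Yudin [13] and Guzmán and Nemirovski [6] gave lower bounds for convex minimization in $\ell_p$ spaces. Srebro, Sridharan and Tewari [19] showed that martingale type governs online convex optimization, where the adversary may change the function in every round. Here all answers must come from one Lipschitz quasi-monotone operator. We are not aware of a published lower bound for the residual in this class that exceeds the one for monotone operators.

Our proof uses the known device of a chain which reveals one hidden direction per evaluation [2, 13, 23], and the martingale characterization of $q(E)$ due to Pisier [14]. It needs two further ingredients. One is a pseudo-monotone chain that remains Lipschitz, uniformly in its length, after normalization. The other is a way to place this chain in an arbitrary superreflexive space, whose dual need not contain the appropriate spaces $\ell_s^N$.

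Section 2 collects definitions and known results. Section 3 gives the algorithm and its rate, and Section 4 proves the lower bounds and (1.4). Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)$, and $N_C(x)$ denotes the normal cone of $C$ at $x$. The letters $r\in[2,\infty]$ and $s\in[1,2]$ always denote conjugate exponents.

**Definition 2.1.** A mapping $A$ is said to be

(i) *pseudo-monotone* on a set if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$ in that set;

(ii) *quasi-monotone* on a set if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$ in that set.

**Definition 2.2.** For a nonempty closed convex set $C\subset B_E$, let $\mathcal A(C)$ consist of all $A:E\to E^*$ which are quasi-monotone and $1$-Lipschitz on $E$ and satisfy $DVI(C,A)\ne\emptyset$. An *$n$-step method* evaluates $A$ at $n$ points of $E$ and returns a point $\hat x\in C$. Each of these points may depend arbitrarily on $C$, on the previous answers and on a random seed. We set

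$$\mathcal R_n(E)=\sup_C\ \inf_{\text{methods}}\ \sup_{A\in\mathcal A(C)}\mathbb E\operatorname{res}(\hat x).$$

**Remark 2.1.** By scaling, an equivalent renorming changes $\mathcal R_n(E)$ by at most a factor independent of $n$. Moreover, $\mathcal R_n(E)\le3$ for $n\ge1$. Indeed, for $x\in C$, Ekeland's principle gives $\hat x\in C$ with $\langle Ax,y-\hat x\rangle\ge-\|y-\hat x\|$ on $C$, and $\|A\hat x-Ax\|\le2$.

**Definition 2.3.** For $2\le r<\infty$, a norm is *$r$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^r$ for some $c>0$. We denote by $q(E)$ the infimum of those $r$ for which $E$ has an equivalent $r$-uniformly convex norm, with $\inf\emptyset=\infty$.

All martingales below are defined on finite probability spaces and start at $0$.

**Lemma 2.1** ([14, Section 3], see also [15]).

(i) *$q(E)<\infty$ if and only if $E$ is superreflexive.*

(ii) *Let $2\le t<\infty$. Suppose that there is $c$ such that $(\mathbb E\|d_1+\dots+d_n\|^2)^{1/2}\le cn^{1-1/t}$ for all $n$ and all martingale difference sequences with values in $B_{E^*}$. Then $q(E)\le t$.*

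**Lemma 2.2** ([24]). *Let the norm of $E$ be $r$-uniformly convex. Then $f=\|\cdot\|^r$ satisfies, for some $\kappa>0$,*

$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\kappa\|x-y\|^r,\quad\forall x,y\in E.\tag{2.1}$$

*The function $\|\cdot\|^s$ on $E^*$ has a gradient $J:E^*\to E$ which is bounded and uniformly continuous on bounded sets. For some $K_0\ge1$,*

$$0\le\|u+v\|^s-\|u\|^s-\langle v,Ju\rangle\le K_0\|v\|^s,\quad\forall u,v\in E^*.\tag{2.2}$$

**Lemma 2.3** ([9]). *If $E$ is not superreflexive, then for every $N$ there are $z_1,\dots,z_N\in B_E$ and $g_1,\dots,g_N\in B_{E^*}$ such that $\langle g_j,z_i\rangle=1/2$ for $j\le i$ and $\langle g_j,z_i\rangle=0$ for $j>i$.*

**Lemma 2.4** ([5]). *Every infinite-dimensional Banach space contains a $2$-isomorphic copy of $\ell_2^N$ for every $N$.*

## 3. Algorithm and convergence analysis

This section works under the following conditions:

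- $(B_1)$ $E$ is reflexive, and $f:E\to\mathbb R$ is a continuous convex function satisfying (2.1) with $2\le r<\infty$;
- $(B_2)$ $A:E\to E^*$ is Lipschitz continuous with constant $L>0$;
- $(B_3)$ $DVI(C,A)\ne\emptyset$.

**Algorithm 1.**

**Initialization:** Choose $x_1\in E$, $u_1\in\partial f(x_1)$ and $\gamma_1>0$. Put $Q_1=E$, and let $D(x)=f(x)-f(x_1)-\langle u_1,x-x_1\rangle$ be the Bregman distance from $x_1$.

**Iterative steps:** For $n=1,2,\dots$ proceed as follows.

*Step 1.* Find

$$y_n\in\arg\min_{y\in C}\Big\{\gamma_n\langle Ax_n,y\rangle+\tfrac12\|y-x_n\|^2\Big\},$$

together with $j_n\in\partial(\frac12\|\cdot\|^2)(x_n-y_n)$ satisfying the optimality condition $j_n-\gamma_nAx_n\in N_C(y_n)$.

*Step 2.* Put $v_n=Ay_n-Ax_n+j_n/\gamma_n$ and $Q_{n+1}=\{z\in Q_n:\langle v_n,z-y_n\rangle\le0\}$.

*Step 3.* Compute the Bregman projection $x_{n+1}=\arg\min_{z\in Q_{n+1}}D(z)$. Put $\gamma_{n+1}=\gamma_n$ if

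$$2\gamma_n\|Ax_n-Ay_n\|\le\|x_n-y_n\|,\tag{3.1}$$

and $\gamma_{n+1}=\gamma_n/2$ otherwise.

**Remark 3.1.** The components of Algorithm 1 are known. The half-space is that of Solodov and Tseng [18], projecting the initial point onto shrinking sets follows [17, 20], and Bregman projections onto separating half-spaces appear in [8]. Step 1 uses the squared norm rather than $f$, so that the depth of the cut is proportional to the residual.

**Theorem 3.1.** *Let $(B_1)$–$(B_3)$ hold, and put $\gamma=\min\{\gamma_1,1/(4L)\}$ and $n_0=\log_2(\gamma_1/\gamma)$. Then $\operatorname{res}(y_i)\le\|v_i\|$ for all $i$, and for every $p\in DVI(C,A)$ and $n>n_0$,*

$$\min_{1\le i\le n}\|v_i\|\le\frac9{2\gamma}\Big(\frac{D(p)}{2\kappa(n-n_0)}\Big)^{1/r}.\tag{3.2}$$

*Moreover, $\{x_n\}$ converges in norm to a point of $VI(C,A)$.*

*Proof.* We have $v_n\in Ay_n+N_C(y_n)$. This gives $\operatorname{res}(y_n)\le\|v_n\|$ and $\langle v_n,p-y_n\rangle\le0$. Hence $p\in Q_n$ for all $n$, the iterates are well defined, and $D(x_n)\le D(p)$.

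For $k\ge n$, the midpoint of $x_n$ and $x_k$ belongs to $Q_n$. Since $x_n$ minimizes $D$ on $Q_n$, (2.1) gives

$$2\kappa\|x_k-x_n\|^r\le D(x_k)-D(x_n).$$

Thus $\{x_n\}$ converges to some $x^*$, and $2\kappa\sum_n\|x_{n+1}-x_n\|^r\le D(p)$.

Inequality (3.1) can fail only if $\gamma_n>1/(2L)$. So $\gamma_n\ge\gamma$ for all $n$, and (3.1) fails at most $n_0$ times. When it holds,

$$\|v_n\|\le\frac3{2\gamma_n}\|x_n-y_n\|,\qquad\frac1{2\gamma_n}\|x_n-y_n\|^2\le\langle v_n,x_n-y_n\rangle\le\langle v_n,x_n-x_{n+1}\rangle.$$

It follows that

$$\|x_n-y_n\|\le3\|x_n-x_{n+1}\|,\qquad\|v_n\|\le\frac9{2\gamma}\|x_n-x_{n+1}\|.\tag{3.3}$$

This proves (3.2). It also shows that $y_n\to x^*$ and $v_n\to0$. Passing to the limit in $\langle Ay_n,y-y_n\rangle\ge\langle v_n,y-y_n\rangle$ for $y\in C$, we get $x^*\in VI(C,A)$. □

Take $f=\|\cdot\|^r$, $x_1=0$ and $\gamma_1=1/4$, and return the point $y_i$ with the smallest $\|v_i\|$. With Lemma 2.2 and Remark 2.1, this gives the following bound.

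**Corollary 3.1.** *If $E$ has an equivalent $r$-uniformly convex norm, then $\mathcal R_n(E)=O(n^{-1/r})$, and a deterministic method achieves this rate.*

## 4. Lower bounds and optimality

We begin with an operator on $\mathbb R^m$. For $\xi\in\mathbb R^m$ put $\sigma_0=0$ and

$$\sigma_i(\xi)=\min\Big\{1,\sum_{j\le i}e^{-\xi_j}\Big\},\qquad\pi_i(\xi)=\sigma_i(\xi)-\sigma_{i-1}(\xi),\qquad F(\xi)=-(2\sigma_m(\xi)-1)_+\frac{\pi(\xi)}{\|\pi(\xi)\|_s}.$$

Thus $\pi(\xi)$ fills the capacities $e^{-\xi_1},e^{-\xi_2},\dots$ in order, until one unit of mass is used. In particular $\pi_1>0$ and $0\le\pi_i\le e^{-\xi_i}$.

**Lemma 4.1.** *The mapping $F$ has the following properties:*

(i) *$\|F(\xi)\|_s\le1$ and $\|F(\xi)-F(\zeta)\|_s\le6\|\xi-\zeta\|_r$;*

(ii) *$F$ is pseudo-monotone on $\mathbb R^m$;*

(iii) *if $\xi_k\le0$, then $\sigma_m(\xi)=1$, $F_i(\xi)=0$ for $i>k$, and $F(\xi)=F(\xi_1,\dots,\xi_{k-1},0,\dots,0)$;*

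(iv) *if $\xi_i\ge\log(2m)$ for all $i$, then $F(\xi)=0$.*

*Proof.* Statements (iii) and (iv) and the first bound in (i) follow from the definition.

The mapping $F$ is locally Lipschitz, so for (i) it suffices to bound its derivative almost everywhere. Suppose that no partial sum $\sum_{j\le i}e^{-\xi_j}$ equals $1$. Let $k$ be the first index at which the partial sum exceeds $1$, with $k=m+1$ if there is none. The derivative $\dot\pi$ in a direction $h$ has the entries $-\pi_ih_i$ for $i<k$, the entry $\sum_{i<k}\pi_ih_i$ in position $k$ (if $k\le m$), and zeros elsewhere. By Hölder's inequality,

$$\|\dot\pi\|_s\le\|\pi\|_s\|h\|_\infty+\|\pi\|_s\|h\|_r\le2\|\pi\|_s\|h\|_r.$$

Hence the derivative of $\pi/\|\pi\|_s$ has norm at most $4\|h\|_r$. Since $|\dot\sigma_m|\le\|h\|_r$, (i) follows.

For (ii), define for $0\le t\le m$ the convex functions

$$\Gamma_t(\xi)=\sum_{i=1}^m\min\{1,(t-i+1)_+\}\,e^{-\xi_i}.$$

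They are continuous and strictly increasing in $t$. Let $t(\xi)$ be the largest $t\le m$ with $\Gamma_t(\xi)\le1$. For $t=t(\xi)$ we have $\Gamma_t(\xi)=\sigma_m(\xi)$ and $\nabla\Gamma_t(\xi)=-\pi(\xi)$. Put $\Phi(\xi)=\sigma_m(\xi)-t(\xi)$. We claim that

$$\langle\pi(\xi),\zeta-\xi\rangle\le0\ \Longrightarrow\ \Phi(\zeta)\ge\Phi(\xi),\tag{4.1}$$

and that the conclusion is strict when the hypothesis is strict.

Indeed, let $t=t(\xi)$. Convexity gives $\Gamma_t(\zeta)\ge\Gamma_t(\xi)$, strictly in the strict case. If $\Gamma_t(\zeta)>1$, then $t(\zeta)<t$ and $\Phi(\zeta)=1-t(\zeta)>\Phi(\xi)$. If $\Gamma_t(\zeta)\le1$, then either $t=m$ or $\Gamma_t(\zeta)=\Gamma_t(\xi)=1$. In both cases $t(\zeta)=t$, so $\Phi(\zeta)-\Phi(\xi)=\Gamma_t(\zeta)-\Gamma_t(\xi)$. This proves the claim.

Note that $F(\xi)\ne0$ exactly when $\Phi(\xi)>\frac12-m$. Suppose that $\langle F(\zeta),\zeta-\xi\rangle<0$. Then $F(\zeta)\ne0$, and the strict form of (4.1) gives $\Phi(\xi)>\Phi(\zeta)$. Hence $F(\xi)\ne0$, and (4.1) gives $\langle F(\xi),\zeta-\xi\rangle<0$. This is the contrapositive of pseudo-monotonicity. □

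We shall compose $F$ with functionals that a method cannot anticipate.

**Definition 4.1.** A random sequence $(G_1,\dots,G_m)$ in $E^*$, defined on a finite probability space, is *$\eta$-unpredictable* if $\mathbb E|\langle G_i,x\rangle|\le\eta$ for every $i$ and every $B_E$-valued function $x$ of $G_1,\dots,G_{i-1}$.

**Remark 4.1.** This property passes to a fixed subsequence and survives multiplication of the terms by fixed numbers in $(0,1]$. Conditioning on an event of probability at least $c$ replaces $\eta$ by $\eta/c$.

**Lemma 4.2.** *Let $m=n+1$, $\Lambda=1+\log(2m)$ and $K,M\ge1$. Suppose that for every $\eta>0$ there are a closed convex cone $P\subset E$ and an $\eta$-unpredictable sequence $(G_1,\dots,G_m)$ such that, for each of its values, the operator $Sx=(\langle G_i,x\rangle)_{i\le m}$ satisfies:*

(a) *$\|Sx\|_r\le K\|x\|$ for all $x\in E$;*

(b) *there is $z\in P$ with $Sz=\mathbf 1$ and $\|z\|\le Mm^{1/r}$;*

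(c) *for every $x\in P$, with $\pi=\pi(Sx-\mathbf 1)$, there are $d\in B_E$ and $\tau>0$ such that $x+\tau d\in P$ and $\langle\pi,Sd\rangle\ge\|\pi\|_s/M$.*

*Then*

$$\mathcal R_n(E)\ge\frac1{112K^2M^2\Lambda\,m^{1/r}}.$$

*Proof.* Put $R=2M\Lambda m^{1/r}$ and $\eta=1/(4mR)$. Define

$$C=P\cap RB_E,\qquad Ax=\rho(x)\,S^*F(Sx-\mathbf 1),\qquad\rho(x)=\min\{1,(2-\|x\|/R)_+\}.$$

The set $C$ is not random. By Lemma 4.1, $A$ is Lipschitz with constant $6K^2+K/R\le7K^2$. It is a pseudo-monotone operator multiplied by a nonnegative function, so it is quasi-monotone on $E$. It is pseudo-monotone on $C$, where $\rho=1$. By (b) and Lemma 4.1(iv), $A$ vanishes at $\Lambda z\in C$. Hence $\Lambda z\in DVI(C,A)$.

We first show that

$$x\in C,\ \langle G_m,x\rangle\le1\ \Longrightarrow\ \operatorname{res}(x)\ge\frac1{4M}.\tag{4.2}$$

For such $x$, the vector $\pi=\pi(Sx-\mathbf 1)$ is a probability vector. So $\|\pi\|_s\ge m^{-1/r}$ and $Ax=-S^*\pi/\|\pi\|_s$. From $\pi_i\le e^{1-\langle G_i,x\rangle}$ we get

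$$\langle\pi,Sx\rangle\le1+\sum_i\pi_i\log(1/\pi_i)\le\Lambda.$$

Take $d$ and $\tau$ from (c). The point $y=(x+\tau d)/(1+\tau/R)$ belongs to $C$, and $y-x$ is a positive multiple of $d-x/R$. The latter vector has norm at most $2$, and

$$-\langle Ax,d-x/R\rangle\ge\frac1M-\frac{\Lambda m^{1/r}}R=\frac1{2M}.$$

This proves (4.2).

Now fix a method and its random seed. Define $A_k$ in the same way as $A$, but with the coordinates $k,\dots,m$ of $Sx-\mathbf 1$ replaced by $0$. By Lemma 4.1(iii), $A_k$ depends only on $G_1,\dots,G_k$, and $A_kx=Ax$ whenever $\langle G_k,x\rangle<1$ or $\|x\|>2R$.

Run the method, answering its $k$-th query $x_k$ by $A_kx_k$, and call its output $x_m$. Each $x_k$ is a function of $G_1,\dots,G_{k-1}$. By Markov's inequality,

$$\mathbb P\big(\|x_k\|\le2R,\ \langle G_k,x_k\rangle\ge1\big)\le2R\eta,\qquad k=1,\dots,m.$$

With probability at least $1/2$, none of these events occurs. In that case the run coincides with the true run on $A$, and (4.2) applies to its output.

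Averaging over the seed, we find a value of the sequence for which the expected residual is at least $1/(8M)$. Finally, $\tilde Ax=A(Rx)/(7K^2R)$ belongs to $\mathcal A(C/R)$, and this scaling divides residuals by $7K^2R$. □

In two situations we can take $P=E$, so that the feasible set is the unit ball.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following statements hold for $n\ge2$.*

(i) *If $1<s\le2$ and $E^*$ contains a $2$-isomorphic copy of $\ell_s^N$ for every $N$, then $\mathcal R_n(E)\ge cn^{-1/r}/\log n$.*

(ii) *If $E$ is infinite-dimensional, then $\mathcal R_n(E)\ge c/(\sqrt n\log n)$.*

(iii) *If $E$ is not superreflexive, then $\mathcal R_n(E)\ge c/\log n$.*

*Proof.* (i) Take $e_1,\dots,e_{mB}\in E^*$ with $\frac12\|a\|_s\le\|\sum a_je_j\|\le\|a\|_s$, and split them into $m$ groups of size $B$. Choose $G_i$ uniformly from the $i$-th group, independently for different $i$. Since $\sum_j|\langle e_j,x\rangle|^r\le\|x\|^r$, the sequence is $B^{-1/r}$-unpredictable and (a) holds with $K=1$. Since $\|S^*a\|\ge\frac12\|a\|_s$, the set $S(3B_E)$ contains the unit ball of $\ell_r^m$. Hence (b) and (c) hold with $M=3$. As $B$ is arbitrary, Lemma 4.2 applies.

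(ii) This follows from (i) and Lemma 2.4.

(iii) Take a system of length $2^{m\ell}$ from Lemma 2.3, and let $\iota$ be a uniformly random index. Locate $\iota$ by bisection. At the $k$-th bisection, let $j_k$ be the first index of the upper half. Put $\varepsilon_k=1$ if $\iota\ge j_k$, and $\varepsilon_k=-1$ otherwise. Then

$$d_k=\tfrac23\varepsilon_k\big(g_{j_k}-\tfrac12g_1\big),\qquad k=1,\dots,m\ell,$$

is a martingale difference sequence in $B_{E^*}$ with $\langle d_k,z_\iota\rangle=1/6$. Let $G_i$ be the average of the $i$-th block of $\ell$ terms. Scalar martingale differences are orthogonal, so $(G_i)$ is $\ell^{-1/2}$-unpredictable. Lemma 4.2 applies with $r=\infty$, $K=1$, $M=6$, $z=6z_\iota$ and $d=z_\iota$. □

The remaining case is $2<q(E)<\infty$, which requires three more lemmas. The first groups a nearly extremal martingale into long blocks, in the spirit of [12, 14].

**Lemma 4.3.** *Let $2<q_0<q(E)$. For every sufficiently large $N$ and every $\eta>0$, there is an $\eta$-unpredictable sequence $(G_1,\dots,G_N)$ in $B_{E^*}$ all of whose values satisfy $\|\sum_iG_i\|\ge2N^{1-1/q_0}$.*

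*Proof.* Let $\lambda(\ell)$ be the supremum of $\mathbb E\|d_1+\dots+d_\ell\|$ over martingale difference sequences in $B_{E^*}$. This function is nondecreasing, subadditive and at least $1$.

By Doob's inequality, the partial sums exceed $2\lambda(\ell)$ in norm with probability at most $1/2$. When they first do so, their norm is at most $3\lambda(\ell)$. Restarting at that time and iterating, we obtain

$$\mathbb P\big(\|d_1+\dots+d_\ell\|>3j\lambda(\ell)\big)\le2^{-j},\qquad j=1,2,\dots\tag{4.3}$$

In particular $(\mathbb E\|d_1+\dots+d_\ell\|^2)^{1/2}\le c_0\lambda(\ell)$ with an absolute constant $c_0$.

Fix $t\in(q_0,q(E))$ and $N\ge2$. By Lemma 2.1(ii) and the monotonicity of $\lambda$, the numbers $a_j=\lambda(N^j)N^{-j(1-1/t)}$ are unbounded. So $a_{j+1}>\max\{a_j,1\}$ for infinitely many $j$. For such $j$ and $\ell=N^j$,

$$\lambda(N\ell)>N^{1-1/t}\lambda(\ell),\qquad\lambda(\ell)\ge\frac{\lambda(N\ell)}N\ge\frac{\ell^{1-1/t}}N.$$

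Choose differences with $\mathbb E\|d_1+\dots+d_{N\ell}\|>N^{1-1/t}\lambda(\ell)$. Let $H_i$ be the sum of the $i$-th block of $\ell$ terms, divided by $\lambda(\ell)$. By orthogonality, $(H_i)$ is $\eta_\ell$-unpredictable with

$$\eta_\ell=\sqrt\ell/\lambda(\ell)\le N\ell^{1/t-1/2}.$$

Since $t>2$, this can be made arbitrarily small while $N$ stays fixed.

Put $b=3\lceil3\log_2N\rceil$. By (4.3), the event $\max_i\|H_i\|>b$ has probability at most $N^{-2}$. By the Cauchy–Schwarz inequality, it contributes at most $c_0$ to $\mathbb E\|\sum H_i\|$. Let $\Omega$ be the event that $\max_i\|H_i\|\le b$ and $\|\sum H_i\|\ge\frac13N^{1-1/t}$. Then

$$N^{1-1/t}\le\mathbb E\Big\|\sum_iH_i\Big\|\le c_0+\tfrac13N^{1-1/t}+bN\,\mathbb P(\Omega).$$

For large $N$ this gives $\mathbb P(\Omega)\ge1/(3bN)$, and we also have $N^{1-1/t}/(3b)\ge2N^{1-1/q_0}$. Condition on $\Omega$, put $G_i=H_i/b$, and take $\ell$ large. □

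Next we turn a sequence into a tree. Let $T$ be the set of words of length $1,\dots,m$ over the alphabet $\{1,\dots,B\}$. A *child* of a word is obtained by appending one letter, a *branch* is the set of nonempty prefixes of a word of length $m$, and a *segment* is a set of consecutive elements of a branch. A subset of $T$ is *initial* if it contains all nonempty prefixes of its elements.

A random sequence $(G_1,\dots,G_m)$ generates a random family $(g_v)_{v\in T}$, level by level. For each word $v$ of length $i$, draw $g_v$ independently from the conditional law of $G_i$, given that $G_1,\dots,G_{i-1}$ equal the values at the proper prefixes of $v$. Each branch then has the law of the original sequence. For $B=1$ the family is the sequence itself.

The next lemma is a random version of the classical estimates for basic sequences in uniformly smooth spaces, see [15]. For $a\in\mathbb R^T$ and $W\subset T$ we write $u_W=\sum_{v\in W}a_vg_v$.

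**Lemma 4.4.** *Let the norm of $E$ be $r$-uniformly convex and put $K=(2K_0)^{1/s}$. Given $m$, $B$ and $\mu>0$, there is $\eta>0$ with the following property. If $(G_i)_{i\le m}$ is $\eta$-unpredictable and $\mu\le\|G_i\|\le1$, then with probability at least $1/2$ the following hold for all $a\in\mathbb R^T$:*

(i) *$\mu\|a\|_\infty\le3\|u_T\|$;*

(ii) *$\|u_I\|\le4\|u_T\|$ for every segment $I$;*

(iii) *$\|u_T\|^s\le K^s\sum_{j=1}^l\|u_{W_j\setminus W_{j-1}}\|^s$ for all initial sets $\emptyset=W_0\subsetneq\dots\subsetneq W_l=T$. In particular, $\|u_T\|\le K\|a\|_s$.*

*Proof.* By homogeneity it suffices to treat $\|a\|_\infty=1$. Define $\theta$ by $|T|^2\theta=\frac12(\mu/3)^s$.

Let $W$ be initial and $v\notin W$. Given the values at the proper prefixes of $v$, the vector $g_v$ is independent of $(g_w)_{w\in W}$. Hence, for each fixed $a$,

$$\mathbb E|\langle g_v,Ju_W\rangle|\le\eta\sup_{\|u\|\le|T|}\|Ju\|.$$

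The mapping $J$ is uniformly continuous on bounded sets. We may therefore apply Markov's inequality on a finite net of coefficient vectors which does not depend on the sequence. For small $\eta$ this shows that, with probability at least $1/2$, we have $|\langle g_v,Ju_W\rangle|\le\theta$ for all such $a$, $W$ and $v$.

On this event, (2.2) gives for initial sets $W\subset W'$

$$\|u_W\|^s-|T|\theta\le\|u_{W'}\|^s\le\|u_W\|^s+K_0\|u_{W'\setminus W}\|^s+|T|\theta.\tag{4.4}$$

A segment $I$ is the difference of two nested initial sets, so the left inequality yields

$$\|u_I\|\le2\big(\|u_T\|^s+|T|\theta\big)^{1/s}.$$

Taking $I=\{v\}$ with $|a_v|=1$, we get $\|u_T\|^s\ge(\mu/2)^s-\frac12(\mu/3)^s\ge(\mu/3)^s$, which is (i). Thus $|T|^2\theta\le\frac12\|u_T\|^s$, and (ii) follows. Summing the right inequality in (4.4) along $W_0,\dots,W_l$ and absorbing the error $|T|^2\theta$ gives (iii). □

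**Lemma 4.5.** *Let $2<q_0<q(E)<r<\infty$, let the norm of $E$ be $r$-uniformly convex, and put $\alpha=s(1-1/q_0)$. For every sufficiently large $m$ there are $\mu>0$ and*

$$M_0=O\big((\log m)^2\,m^{1/(\alpha q_0)-1/r}\big)$$

*with the following property. For every $\eta>0$ there is an $\eta$-unpredictable sequence $(G_1,\dots,G_m)$ with $\mu\le\|G_i\|\le1$, all of whose values satisfy*

$$\Big|\sum_{i\in I}a_i\Big|\le M_0|I|^{1/r}\Big\|\sum_{i\in I}a_iG_i\Big\|\tag{4.5}$$

*for all intervals $I\subset\{1,\dots,m\}$ and all real $a_i$.*

*Proof.* Put $N=\lceil(2K^sm)^{1/\alpha}\rceil$ and $\delta=N^{-1/q_0}$, and take a sequence from Lemma 4.3. We shall condition it three times, on events whose probabilities are bounded below in terms of $N$ and $\delta$ only. By Remark 4.1, its unpredictability parameter can be kept as small as we wish throughout.

For each value of the sequence choose $x\in B_E$ with $\sum_i\langle G_i,x\rangle\ge2N\delta$. Condition on the most probable value of the set $\{i:\langle G_i,x\rangle\ge\delta\}$. Retain only its indices and renumber them $1,\dots,k$. The discarded terms contribute at most $N\delta$, so

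$$\|G_i\|\ge\langle G_i,x\rangle\ge\delta,\qquad\Big\|\sum_{i\le k}G_i\Big\|\ge N\delta.$$

Next, condition on the event of Lemma 4.4 for $B=1$ and the lower bound $\delta$. By part (iii) of that lemma, $N\delta\le Kk^{1/s}$. Hence $k\ge N^\alpha/K^s\ge2m$.

Round $\langle G_i,x\rangle$ up to a multiple $y_i$ of $\delta/(3N)$. Then $\delta\le y_i\le2$, and Lemma 4.4(i) gives

$$\Big|\sum_ia_iy_i\Big|\le2\Big\|\sum_ia_iG_i\Big\|,\qquad a\in\mathbb R^k.\tag{4.6}$$

For an interval $I$ let $\nu(I)=\max\{\sum_{i\in I}a_iy_i:\|u_I\|\le1\}$. Given a partition of $\{1,\dots,k\}$ into intervals $I_j$, choose $a$ so that $\|u_{I_j}\|\le\nu(I_j)^{r-1}$ and $\sum_{i\in I_j}a_iy_i=\nu(I_j)^r$ for all $j$. By (4.6) and Lemma 4.4(iii), $\sum_j\nu(I_j)^r\le2K(\sum_j\nu(I_j)^r)^{1/s}$. Therefore

$$\sum_j\nu(I_j)^r\le(2K)^r.\tag{4.7}$$

The dyadic intervals, intersected with $\{1,\dots,k\}$, form at most $h=\lceil\log_2N\rceil+1$ partitions. Put $\Theta=2h(2K)^r/k$ and start with $Q=\{1,\dots,k\}$. As long as some dyadic interval $\Delta$ satisfies

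$$0<|\Delta\cap Q|<\nu(\Delta)^r/\Theta,$$

remove its elements from $Q$. Each $\Delta$ is used at most once, so by (4.7) at most $k/2$ elements are removed. At the end $|Q|\ge m$, and $\nu(\Delta)^r\le\Theta|\Delta\cap Q|$ for every dyadic $\Delta$ that meets $Q$.

Any interval $I$ is a disjoint union of at most $2h$ dyadic intervals $\Delta$. If $a$ is supported on $I\cap Q$, then Lemma 4.4(ii) gives $\|u_\Delta\|\le4\|u_I\|$ for each of them. Hence

$$\Big|\sum_ia_iy_i\Big|\le8h\,(\Theta|I\cap Q|)^{1/r}\|u_I\|.$$

Finally, condition on the most probable value of the pair $(y,Q)$, and keep the functionals $\delta G_i/y_i$ for the first $m$ indices of $Q$. Their norms lie between $\mu=\delta^2/2$ and $1$. They satisfy (4.5) with the constant

$$\frac{8h\Theta^{1/r}}\delta\le M_0:=16Kh\,(h/m)^{1/r}N^{1/q_0},$$

which has the stated order. □

We can now prove the main result.

**Theorem 4.2.** *For every infinite-dimensional real Banach space $E$,*

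$$\lim_{n\to\infty}\frac{\log\mathcal R_n(E)}{\log n}=-\frac1{q(E)},$$

*where $1/\infty=0$. The same holds if only deterministic methods are allowed.*

*Proof.* The upper limit is at most $-1/q(E)$ by Corollary 3.1 and Remark 2.1, both of which use deterministic methods. For $q(E)=2$ and $q(E)=\infty$, the matching lower bound follows from Theorem 4.1(ii) and (iii).

Let $2<q_0<q(E)<r<\infty$. By Remark 2.1 we may assume that the norm is $r$-uniformly convex. Let $m=n+1$ be large and let $B$ be arbitrary. Take a sequence from Lemma 4.5 with $\eta$ so small that Lemma 4.4 applies to $m$, $B$ and $\mu$. Fix one family $(g_v)_{v\in T}$ which it generates and which satisfies the conclusions of Lemma 4.4. Every branch of this family satisfies (4.5).

By duality, Lemma 4.4(iii) gives

$$\sum_{v\in T}|\langle g_v,x\rangle|^r\le K^r\|x\|^r,\qquad x\in E.\tag{4.8}$$

For a segment $I$, (4.5) and Lemma 4.4(ii) give $|\sum_{v\in I}a_v|\le4M_0|I|^{1/r}\|u_T\|$ for all $a\in\mathbb R^T$. By the Hahn–Banach theorem and reflexivity, there is $z_I\in E$ with

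$$\langle g_v,z_I\rangle=\begin{cases}1,&v\in I,\\0,&v\in T\setminus I,\end{cases}\qquad\|z_I\|\le4M_0|I|^{1/r}.\tag{4.9}$$

Define the polyhedral cone

$$P=\{x\in E:\langle g_v,x\rangle\le\langle g_w,x\rangle\text{ whenever }v\text{ is a child of }w\in T\}.$$

Let $(G_1,\dots,G_m)$ now denote the functionals along a uniformly random branch $\beta$ of the fixed family. Given the first $i-1$ nodes of $\beta$, the next node is uniform among $B$ words. So (4.8) shows that this sequence is $KB^{-1/r}$-unpredictable.

We check the hypotheses of Lemma 4.2 with $M=4M_0\Lambda$, which does not depend on $B$. Condition (a) follows from (4.8), and (b) holds with $z=z_\beta$.

For (c), let $x\in P$, $\xi=Sx-\mathbf 1$ and $\pi=\pi(\xi)$. Then $\xi_1\ge\dots\ge\xi_m$. If $k$ is the last index with $\pi_k>0$, the numbers $\pi_i=e^{-\xi_i}$, $i<k$, are nondecreasing. Hence every nonempty set $I=\{i:\pi_i\ge\omega\}$ with $\omega>0$ is an interval, which we identify with a segment of $\beta$. If its first element $j$ exceeds $1$, then

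$$e^{-\xi_{j-1}}=\pi_{j-1}<\omega\le\pi_j\le e^{-\xi_j},$$

so $\xi_j<\xi_{j-1}$. By (4.9), this is the only inequality defining $P$ that can become tighter when $x$ moves in the direction $z_I$. Therefore $x+\tau z_I\in P$ for small $\tau>0$. The vector $d=z_I/(4M_0|I|^{1/r})$ lies in $B_E$ and satisfies

$$\langle\pi,Sd\rangle\ge\frac{\omega|I|^{1/s}}{4M_0}.$$

Choose $\omega$ to maximize $V=\omega|I|^{1/s}$. The $i$-th largest entry of $\pi$ is then at most $Vi^{-1/s}$, so $\|\pi\|_s\le V(1+\log m)^{1/s}\le V\Lambda$. This proves (c).

Since $B$ is arbitrary, Lemma 4.2 applies. With the bound for $M_0$, it yields

$$\liminf_{n\to\infty}\frac{\log\mathcal R_n(E)}{\log n}\ge-\frac1r-2\Big(\frac1{\alpha q_0}-\frac1r\Big).$$

The left side does not depend on the equivalent norm. Let $q_0\uparrow q(E)$ and $r\downarrow q(E)$. Then $\alpha\to1$, and the right side tends to $-1/q(E)$. □

**Corollary 4.1.** *Let $E$ be infinite-dimensional.*

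(i) *$\mathcal R_n(E)=O(n^{-a})$ for some $a>0$ if and only if $E$ is superreflexive.*

(ii) *$\mathcal R_n(E)=n^{-1/2+o(1)}$ if and only if $E$ has an equivalent $r$-uniformly convex norm for every $r>2$.*

**Remark 4.2.** On $C$, the operators of Lemma 4.2 are pseudo-monotone and weak-to-norm continuous. In particular they satisfy Conditions $(A_3)$–$(A_5)$ of [22]. Theorem 3.1, on the other hand, does not use quasi-monotonicity. Thus, for Lipschitz operators with $DVI(C,A)\ne\emptyset$, the optimal exponent is the same under pseudo-monotonicity on $C$, under quasi-monotonicity, and with no further assumption.

**Remark 4.3.** The lower bounds also hold for the length of a projection step. Let $E$ be reflexive and $L=1$. Step 1 of Algorithm 1 with $\gamma_n=1/2$ uses one evaluation to turn any $x\in E$ into a point $y\in C$ with $\operatorname{res}(y)\le3\|x-y\|$. So no method can guarantee a better exponent for $\|x-y\|$.

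## 5. Examples

**Example 5.1.** Let $E$ be an infinite-dimensional Hilbert space. Corollary 3.1 and Theorem 4.1 give

$$\frac c{\sqrt n\log n}\le\mathcal R_n(E)\le\frac{c'}{\sqrt n}.$$

For $f=\frac12\|\cdot\|^2$, the iterates $w_i,y_i$ and step sizes $\gamma_i$ of [22] satisfy $\operatorname{res}(y_i)\le(L+1/\gamma_i)\|y_i-w_i\|$. Hence no extrapolation, anchoring or step size rule can improve the worst-case order in [22, Theorem 3.2] by more than a logarithm. The acceleration of [4, 26] does not extend from monotone to pseudo-monotone problems.

**Example 5.2.** Let $E$ be $\ell_p$, $L^p[0,1]$ or $W^{k,p}(\mathbb R^d)$ with $1<p<\infty$, and put $q=\max\{p,2\}$. The first two spaces are $q$-uniformly convex and satisfy the hypothesis of Theorem 4.1(i) with $r=q$. The third is isomorphic to $L^p[0,1]$. Hence, with constants depending on $E$,

$$\frac c{n^{1/q}\log n}\le\mathcal R_n(E)\le\frac{c'}{n^{1/q}}.$$

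For $p>2$, no method has the worst-case rate $O(1/\sqrt n)$.

**Example 5.3.** The $\ell_2$-sum of the spaces $\ell_1^k$, $k\ge1$, is reflexive but not superreflexive. By Theorem 4.1(iii), guaranteeing a small residual $\varepsilon$ in this space takes at least $e^{c/\varepsilon}$ evaluations. Reflexivity alone therefore gives no polynomial rate.

## 6. Conclusions

For Lipschitz quasi-monotone variational inequalities with a bounded feasible set and a nonempty dual solution set, we have determined the optimal worst-case exponent of the residual in every infinite-dimensional Banach space.

(i) The exponent is $1/q(E)$. Bregman projection methods attain every smaller exponent, and no deterministic or randomized method attains a larger one.

(ii) Strong convexity of the distance generating function, as assumed in [3, 22], is close to necessary for the residual rate $O(1/\sqrt n)$: that rate forces an equivalent $r$-uniformly convex norm for every $r>2$.

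(iii) Polynomial rates exist exactly in superreflexive spaces.

These statements count operator evaluations only, and the hard problem depends on $n$. We have not decided whether the logarithm in Examples 5.1 and 5.2 can be removed. For a general space with $2<q(E)<\infty$, our feasible set is the intersection of the unit ball with a polyhedral cone, and we do not know whether the ball alone gives the same exponent.
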